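# How many products can a transportation type aggregate production model carry?

Claude

*Autonomous unpublished manuscript*

**Abstract:** The aggregate production model with regular time, overtime, and bounds on inventory and backordering is a transportation problem. We ask whether this remains true when the aggregate consists of $K$ products which use the shared resources at equal rates but have their own linear costs. All data are integers. We show that an optimal plan can be rounded to an integer plan of no greater cost which meets all demands and production capacities and exceeds the inventory and backorder bounds by at most $\lfloor (K-1)/2\rfloor$ units. With time varying data this allowance is best possible for every $K$. For two products the model is still a network flow problem. For three products, finding a cheapest integer plan within the bounds is NP-hard even if only the demands vary over time, and either bound alone suffices for this. Moreover, with three products and data bounded by an absolute constant, optimal plans can require denominators exponential in the number of periods.

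**Keywords:** Aggregate scheduling, network model, rounding, computational complexity

## Introduction

Bowman [4] observed that planning regular and overtime production over $T$ periods is a transportation problem, and Posner and Szwarc [10] treated the version with backordering. Erenguc and Tufekci [6] added time varying costs and bounds on inventory and backorders. They showed that the model keeps its transportation form and solved it in $O(T^2)$ time. For linear cost lot sizing with production capacities and backorders, Ahuja and Hochbaum [1] later obtained an $O(T\log T)$ algorithm.

These models contain one aggregate product. A warehouse limit or a ceiling on late orders, however, usually applies jointly to several products whose holding and shortage costs differ. It is natural to ask how many products can be distinguished before the transportation structure is lost, and how much is then lost.

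Several multiproduct models are known to be network flow problems. Dorsey, Hodgson and Ratliff [5] gave one with backordering. Evans [7,8] and Soun and Truemper [11] studied multicommodity networks that have a single commodity representation, and the network used below rests on their idea. Majthoub Almoghrabi, Skutella and Warode [9] showed that the *total* arc flows of a multiflow in a series-parallel digraph can be rounded up or down by an integer multiflow without increasing costs common to all commodities. They also gave a three commodity example in which the individual flows admit no corresponding decomposition.

On the negative side, multi-item lot sizing with a shared warehouse is NP-hard when there are setup costs [2]. Bodlaender et al. [3] proved that integer two commodity flow is NP-complete on digraphs of pathwidth at most 13. The present model has no setups. Apart from parallel arcs its graph is a path together with one source, which has pathwidth two, and a feasible integer plan is easy to find. To our knowledge the question above has not been examined.

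We first show that integrality can be bought, at no extra cost, with $\lfloor (K-1)/2\rfloor$ additional units of storage and backordering, whatever the horizon. We prove that this number is exact, and that an allowance proportional to $K$ is needed even to match the best integer plan in polynomial time, unless P = NP. These two lower bounds use time varying data. We then show that three products already give NP-hardness and exponential denominators when all costs, capacities and bounds are constant over time.

## Problem statement

We use the notation of [6] with a product index $k=1,\dots,K$. For $t=1,\dots,T$ let

- $d_{kt}$ be the demand;
- $a_{kt},w_{kt},h_{kt},b_{kt}$ be the unit costs of regular time, overtime, holding and backordering;
- $R_t,O_t$ be the regular time and overtime capacities;
- $S_t,\beta_t$ be the bounds on total inventory and total backorders;
- $r_{kt},o_{kt},I_{kt},B_{kt}$ be regular production, overtime production, ending inventory and backorders.

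All data are nonnegative integers, and $I_{k0}=B_{k0}=I_{kT}=B_{kT}=0$. The problem is

$$
\text{(P)}\qquad \text{Minimize}\quad Z=\sum_{k,t}(a_{kt}r_{kt}+w_{kt}o_{kt}+h_{kt}I_{kt}+b_{kt}B_{kt})
$$

over nonnegative variables, subject to

$$
r_{kt}+o_{kt}+I_{k,t-1}-B_{k,t-1}-I_{kt}+B_{kt}=d_{kt},\tag{1}
$$

$$
\sum_k r_{kt}\le R_t,\qquad \sum_k o_{kt}\le O_t,\tag{2}
$$

$$
\sum_k I_{kt}\le S_t,\qquad \sum_k B_{kt}\le \beta_t.\tag{3}
$$

For $K=1$ this is the model of [6].

A *plan* is a nonnegative solution of (1) and (2). Its *excess* is the least $e\ge0$ such that (3) holds with $S_t+e$ and $\beta_t+e$. A plan of excess zero is *feasible*. The *net stock* of product $k$ is $N_{kt}=I_{kt}-B_{kt}$, and we write $x^+=\max(x,0)$.

We assume that (P) is feasible and denote its optimal value by $Z^*$. A feasible integer plan then exists. Indeed, summing over the products gives a feasible single source flow problem. An integer solution of it can be decomposed into unit paths, discarding cycles, and the paths ending in period $t$ can be labelled with products according to the $d_{kt}$. We write $Z_{\rm int}$ for the least cost of a feasible integer plan.

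## A network flow representation

Define a network $G$ as follows. For each $t$ there is a node $u_t$ with supply $\sum_k d_{kt}$, there are two transshipment nodes $\rho_t$ and $\omega_t$, and for each $k$ there is a node $(k,t)$ with demand $d_{kt}$. A plan determines the following flows, of which the last two may be negative.

| Arc | Flow |
|---|---|
| $u_t\to\rho_t$ and $u_t\to\omega_t$ | $\sum_k r_{kt}$ and $\sum_k o_{kt}$ |
| $\rho_t\to(k,t)$ and $\omega_t\to(k,t)$ | $r_{kt}$ and $o_{kt}$ |
| $(k,t)\to(k,t+1)$, for $t<T$ | $N_{kt}$ |
| $u_{t+1}\to u_t$, for $t<T$ | $\sum_k N_{kt}$ |

Conservation at $(k,t)$ is (1), and conservation at $u_t$ is the sum of (1) over $k$. The network has $O(KT)$ arcs.

**Proposition 1.** *If $K\le2$, or if $S_t\beta_t=0$ for every $t$, then* (P) *is a minimum cost flow problem.*

**Proof.** Since costs are nonnegative, we may take $I_{kt}=N_{kt}^+$ and $B_{kt}=(-N_{kt})^+$. Then (3) says that $-\beta_t\le\sum_{k\in A}N_{kt}\le S_t$ for every set $A$ of products. Under either hypothesis it suffices to impose this on the singletons and on the full set. These are bounds on arcs of $G$, as are the constraints (2). The convex cost of $N_{kt}$ is represented by two opposite arcs. □

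In general the remaining sets $A$ have no arcs in $G$. The next two sections measure their effect.

## A rounding algorithm

**The algorithm**

1. Solve (P), and let $\phi$ be the corresponding flow in $G$.
2. Restrict each arc $\alpha$ to the interval $[\lfloor\phi_\alpha\rfloor,\lceil\phi_\alpha\rceil]$.
3. Give the arcs carrying $r_{kt}$ and $o_{kt}$ the costs $a_{kt}$ and $w_{kt}$. Give the arc carrying $N_{kt}$ the cost $h_{kt}$ if its flow in $\phi$ is nonnegative, and $-b_{kt}$ otherwise. All other arcs have cost zero.
4. Find an integer minimum cost flow. Return the corresponding plan, with $I_{kt}=N_{kt}^+$ and $B_{kt}=(-N_{kt})^+$.

**Theorem 1.** *The algorithm runs in polynomial time. It returns an integer plan of cost at most $Z^*$ and excess at most $\lfloor (K-1)/2\rfloor$.*

**Proof.** The algorithm solves one linear program and one flow problem. The latter has integer data and the feasible solution $\phi$, whose cost is at most $Z^*$. Hence it has an integer solution of cost at most $Z^*$. Rounding preserves nonnegativity of production and the integer bounds (2). It never takes a net stock across zero, so the cost of the flow equals the cost of the returned plan.

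Fix $t$, and let $\varepsilon_k$ be the change made to $N_{kt}$. Step 2 gives $|\varepsilon_k|<1$ and $|\sum_k\varepsilon_k|<1$. A sum over a nonempty set $A$ can be estimated directly or through its complement, so

$$
\Big|\sum_{k\in A}\varepsilon_k\Big|<\min\{|A|,\;K-|A|+1\}\le\Big\lfloor\frac{K+1}{2}\Big\rfloor .
$$

The change in total inventory is such a sum, taken over the products whose net stock in $\phi$ is nonnegative. The change in total backorders is minus the sum over the other products. An empty sum causes no change. Thus each bound in (3) is exceeded by less than $\lfloor (K+1)/2\rfloor$. The excess is an integer, and the result follows. □

## Limits on rounding

We describe instances by means of programs. A *program* acts on registers $n_1,\dots,n_K$, initially zero. It is a sequence of instructions of four kinds, in which the constants $c$ are integers:

- free$(n_i)$: add an arbitrary amount, of either sign, to $n_i$;
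- move$(n_i,n_j)$: add an arbitrary amount to $n_i$ and subtract it from $n_j$;
- check $n_i\le c$, or check $n_i\ge c$;
- test $\sum_{i\in A}n_i\le c$, or test $\sum_{i\in A}n_i\ge c$, where $A\ne\emptyset$.

Checking an equation means checking two inequalities. A *run* is a choice of the amounts under which all checks hold. Tests may fail. The *excess* of the run is the largest violation of a test, or zero if there is none.

**Lemma 1.** *Given a program and a positive integer $M$ bounding its constants in absolute value, one can construct in polynomial time an instance with $K$ products and a number $Z_0$ such that:*

(a) *every plan costs at least $Z_0$;*

(b) *a run of excess zero whose registers stay in $[-M,M]$ gives a feasible plan of cost $Z_0$, which is integer if the run is;*

(c) *an integer plan of cost $Z_0$ and excess $e$ gives an integer run of excess at most $e$.*

**Proof.** We set $O_t=0$ throughout. Some variables will be *penalized* and some periods declared *full*. Let $\Phi$ be the sum of the penalized variables and of the unused regular time in full periods. Then $\Phi\ge0$ for every plan.

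Give penalized inventory and backorder variables cost 1, and the other such variables cost 0. Let $a_{kt}$ be 2, increased by 1 if $r_{kt}$ is penalized and decreased by 1 if $t$ is full. Total production equals total demand $D$, so

$$
Z=Z_0+\Phi,\qquad Z_0=2D-\sum_{t\text{ full}}R_t .
$$

This proves (a).

We say that a period is *reserved* for certain products if production of all others is penalized. When $\Phi=0$, the net stock of one product can be shifted by any prescribed integer. To add $c\ge0$, use a full period of capacity $c$, reserved for that product, with no demand. To subtract $c$, use a period of capacity zero with demand $c$ for that product.

Between instructions, the net stocks will be the registers. The instructions are translated as follows, with all unspecified demands zero.

- For free$(n_i)$, use a period of capacity $4M$ reserved for $i$, with demand $2M$ for $i$.
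- For move$(n_i,n_j)$, use a full period of capacity $4M$ reserved for $i$ and $j$, with demand $2M$ for each.
- For a check, shift product $i$ by $-c$, insert a period with no capacity or demand, and shift back. In the inserted period penalize $I_{it}$ for "$\le$" and $B_{it}$ for "$\ge$".
- For a test with "$\le$", shift the products in $A$ by $M$ and the others by $-M$. Insert a period with no capacity or demand and with $S_t=M|A|+c$, and shift back. For "$\ge$", reverse the shifts and use $\beta_t=M|A|-c$.

At the end append free$(n_i)$ for every $i$, so that the stocks can return to zero. Set all remaining bounds equal to $D$.

A run as in (b) uses amounts of absolute value at most $2M$. It therefore gives a plan with $\Phi=0$, $I_{kt}=N_{kt}^+$ and $B_{kt}=(-N_{kt})^+$. At a test with "$\le$" its total inventory is $M|A|+\sum_{i\in A}n_i$. At a test with "$\ge$" its total backorders are $M|A|-\sum_{i\in A}n_i$. Neither total ever exceeds $D$. Hence the plan is feasible.

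Conversely, the net stocks of a plan with $\Phi=0$ form a run. At the tests, the two expressions just given are lower bounds on total inventory and total backorders, respectively. This proves (c). □

**Theorem 2.** *For every $K\ge3$ there is a feasible instance, with time varying data, in which every integer plan of cost at most $Z^*$ has excess at least $\lfloor (K-1)/2\rfloor$.*

**Proof.** Put $\delta=\lfloor (K-1)/2\rfloor$. We use the $2\delta+1\le K$ registers $v,f_1,\dots,f_\delta,g_1,\dots,g_\delta$. The program consists of $\delta$ early rounds, then $\delta$ late rounds, and finally the check $v=1$.

An early round is:

1. free$(f_1)$; move$(g_j,f_{j+1})$ for $j<\delta$; move$(g_\delta,v)$.
2. Test $v+\sum_j f_j\le1$.
3. For all $j$, move$(f_j,g_j)$ and check $f_j=g_j=0$.

A late round is:

1. For all $j$, move$(f_j,g_j)$.
2. Test $v+\sum_j g_j\ge0$.
3. move$(v,f_1)$; move$(g_j,f_{j+1})$ for $j<\delta$; free$(g_\delta)$; check $f_j=g_j=0$ for all $j$.

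Let $v_i$ be the value of $v$ after round $i$, with $v_0=0$. The registers $f_j,g_j$ vanish before and after every round, and a move preserves the sum of its two registers. At the test of round $i$, therefore, $f_j=-g_j=v_i-v_{i-1}$ for every $j$. Any value of this difference can be realized. The tests read

$$
v_i+\delta(v_i-v_{i-1})\le1\quad(i\le\delta),\qquad
v_{i-1}-\delta(v_i-v_{i-1})\ge0\quad(i>\delta).
$$

The values $v_i=i/(2\delta)$ satisfy all of them. Lemma 1 with $M=1$ thus gives a feasible instance with $Z^*=Z_0$.

In an integer run there is an $i$ with $v_{i-1}\le0$ and $v_i\ge1$. The test of that round fails by at least $\delta$. Now apply Lemma 1(c). □

Theorem 2 compares integer plans with $Z^*$. To compare them with $Z_{\rm int}$ we use the following problem.

*Incongruences.* Given pairs $(m_j,c_j)$ in unary, with $m_j\ge2$ and $0\le c_j<m_j$, is there an integer $z$ with $z\not\equiv c_j\pmod{m_j}$ for all $j$?

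This problem is NP-hard by the encoding of Stockmeyer and Meyer [12]. Given a 3-SAT formula, assign the $i$th prime to the $i$th variable and forbid all residues other than 0 and 1 modulo that prime. For each clause, forbid the falsifying residue modulo the product of its three primes. All moduli are polynomially bounded.

An integer $z$ is a solution exactly when there are integers $y_j$ with

$$
c_j+1\le z-m_jy_j\le c_j+m_j-1\quad\text{for all }j.\tag{4}
$$

**Remark 1.** System (4) always has the real solution $z=0$, $y_j=-(c_j+1)/m_j$. If it has an integer solution, it has one with $0\le z<Q$, where $Q=\prod_j m_j$. In both cases all the numbers $y_j$ and $z-iy_j$, $0\le i\le m_j$, lie in $[-2Q,2Q]$.

**Theorem 3.** *Fix integers $\Delta\ge0$ and $K\ge4\Delta+3$. Unless* P = NP, *no polynomial algorithm finds, for every feasible instance with time varying data, an integer plan of cost at most $Z_{\rm int}$ and excess at most $\Delta$.*

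**Proof.** We use registers $z,y,y'$ and, for $j=1,\dots,\Delta$, four auxiliary registers $f_j,g_j,f'_j,g'_j$. The following routine COMPARE begins and ends with the auxiliary registers at zero.

1. For all $j$, move$(f_j,g_j)$ and move$(f'_j,g'_j)$.
2. Test that $y+y'+\sum_j(f_j+f'_j)$ is at most zero and at least zero.
3. For each $j$ in turn, move$(y,g_j)$, check $y=g_j=0$, move$(y,f_j)$, and check $f_j=0$. Do the same with the primed registers.

Step 3 can be carried out exactly when $f_j=y$ and $f'_j=y'$ at step 2, and it restores $y$ and $y'$. The quantity tested is therefore $(\Delta+1)(y+y')$. In an integer run of excess at most $\Delta$ this forces $y'=-y$. Conversely, if $y'=-y$ the routine can be passed with excess zero.

Starting from $y'=0$, we obtain the operation $z\leftarrow z+y$ from

> move$(z,y')$; COMPARE; free$(y')$; check $y'=0$,

and the operation $z\leftarrow z-y$ from

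> free$(y')$; COMPARE; move$(z,y')$; check $y'=0$.

The program begins with free$(z)$. For each pair $(m_j,c_j)$ it performs free$(y)$, makes $m_j$ subtractions, checks $c_j+1\le z\le c_j+m_j-1$, and makes $m_j$ additions.

Apply Lemma 1 with $M=2Q$. By Remark 1 the instance is feasible, and $Z_{\rm int}=Z_0$ if (4) has an integer solution. If (4) has none, every integer plan of excess at most $\Delta$ costs more than $Z_0$. The supposed algorithm would thus decide Incongruences. □

## Three products with stationary data

Lemma 1 uses changing costs to say which product may be made in each period. We now dispense with this device. An instance is *stationary* if only its demands depend on $t$ and its production costs $a,w$ are common to all products. In such an instance the choice of product will be controlled by dual prices.

We first record complementary slackness in the form needed. Let the costs be $a,w,h_k,b_k$. Suppose that prices $p_{kt}$ and multipliers $\mu_t\ge0$ satisfy

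$$
\pi_t:=\max_k p_{kt}\ge a\quad(t\le T),\qquad
-b_k\le q_{kt}:=p_{k,t+1}-p_{kt}\le h_k+\mu_t\quad(t<T).\tag{5}
$$

Product $k$ is a *leader* in period $t$ if $p_{kt}=\pi_t$. Put $r_t=\sum_k r_{kt}$, $o_t=\sum_k o_{kt}$ and

$$
Z_1=\sum_{k,t}p_{kt}d_{kt}-\sum_t\big[(\pi_t-a)R_t+(\pi_t-w)^+O_t\big]-\sum_{t<T}\mu_tS_t .
$$

**Lemma 2.** *For every feasible plan,*

$$
\begin{aligned}
Z-Z_1={}&\sum_{k,t}(\pi_t-p_{kt})(r_{kt}+o_{kt})\\
&+\sum_t\big[(\pi_t-a)(R_t-r_t)+(\pi_t-w)^+(O_t-o_t)+(w-\pi_t)^+o_t\big]\\
&+\sum_{k,\,t<T}\big[(h_k+\mu_t-q_{kt})I_{kt}+(b_k+q_{kt})B_{kt}\big]
+\sum_{t<T}\mu_t\Big(S_t-\sum_kI_{kt}\Big),
\end{aligned}
$$

*and every term on the right is nonnegative.*

**Proof.** Multiplying (1) by $p_{kt}$ and summing gives

$$
\sum_{k,t} p_{kt}d_{kt}=\sum_{k,t} p_{kt}(r_{kt}+o_{kt})+\sum_{k,\,t<T}q_{kt}(I_{kt}-B_{kt}).
$$

Substitute this in $Z_1$ and compare coefficients. Nonnegativity follows from (2), (3) and (5). □

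A feasible plan is *tight* if all these terms vanish. If a tight plan exists, the tight plans are exactly the optimal plans.

The computations we shall represent are called *scripts*. A script is a sequence of blocks, each a nonempty list of operations of three kinds:

$$
z\leftarrow z+y,\qquad z\leftarrow z-y,\qquad \text{check } c\le z-y\le c',
$$

where $c,c'$ are integers. An *execution* chooses the initial $z$, and one value of $y$ for each block, so that all checks hold.

Consider a script with at most $\ell$ operations per block. Let $M$ be a positive integer bounding its constants in absolute value, and put $L=5\ell+1$. We use the data

$$
\begin{gathered}
h=(3,5,1),\qquad b=(1,10,1),\qquad a=1,\qquad w=3L+7,\\
R=O=24M,\qquad S=\beta=4M.
\end{gathered}\tag{6}
$$

**Periods and prices.** Every period but the last has one of the types in Table 1. The type specifies the price change $q_t$, the multiplier $\mu_t$ and a *nominal stock* $\bar N_t$.

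**Table 1.** Period types

| Type | $(p_{1t},p_{2t})$ | $q_t$ | $\mu_t$ | Signs | $\bar N_t$ |
|---|---|---|---|---|---|
| Up | equal | $(3,3,1)$ | 0 | $(+,0,+)$ | $(M,0,M)$ |
| Down | equal | $(-1,-1,1)$ | 0 | $(-,0,+)$ | $(-M,0,M)$ |
| Reset | equal | $(-1,-1,-1)$ | 0 | $(-,0,-)$ | $(-M,0,-M)$ |
| Add 1 | $(w-4,w-4)$ | $(3,3,1)$ | 0 | $(+,0,+)$ | $(M,0,M)$ |
| Add 2 | $(w-1,w-1)$ | $(-1,11,7)$ | 6 | $(-,+,+)$ | $(-M,3M,M)$ |
| Add 3 | $(w-2,w+10)$ | $(-1,-10,1)$ | 0 | $(-,-,+)$ | $(-M,-M,M)$ |
| Add 4 | $(w-3,w)$ | $(-1,-4,1)$ | 0 | $(-,0,+)$ | $(-M,0,M)$ |
| Sub 1 | $(w-4,w-4)$ | $(3,4,1)$ | 0 | $(+,0,+)$ | $(M,0,M)$ |
| Sub 2 | $(w-1,w)$ | $(-1,7,3)$ | 2 | $(-,+,+)$ | $(-M,3M,M)$ |
| Sub 3 | $(w-2,w+7)$ | $(-1,-10,1)$ | 0 | $(-,-,+)$ | $(-M,-M,M)$ |
| Sub 4 | $(w-3,w-3)$ | $(-1,-1,1)$ | 0 | $(-,0,+)$ | $(-M,0,M)$ |

The sign $+$ indicates $q_{kt}=h_k+\mu_t$, the sign $-$ indicates $q_{kt}=-b_k$, and 0 indicates a value strictly between these. The inventory and backorder terms of product $k$ in Lemma 2 vanish exactly when $B_{kt}=0$, when $I_{kt}=0$, and when both are zero, respectively.

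The horizon begins at prices $(1,1,1)$ with an Up and a Down period, which lead to $(3,3,3)$. Each block is then represented by four stages.

1. There are $L$ Up periods, which lead to prices $(w-4,w-4,3+L)$.
2. Each operation takes four periods. An addition uses Add 1–4 and a subtraction uses Sub 1–4. A check uses Up, Down, Down, Down, with $\bar N_{1t}$ replaced by $-c$ in the first of these periods and by $-c'$ in the second.
3. Down periods follow until the three prices are equal.
4. Reset periods follow until the prices are again $(3,3,3)$.

After the last block come two Reset periods and then period $T$, whose prices are $(1,1,1)$. We put $\bar N_0=\bar N_T=0$.

These stages are well defined. Each operation returns $p_1$ and $p_2$ to $w-4$ and raises $p_3$ by 10, 6 or 4. The gap $p_1-p_3$ is $2L=10\ell+2$ after stage 1. It therefore stays positive during stage 2 and is even at its end. Each Down period then reduces it by 2. Stages 3 and 4 together take $3L$ periods, so a block with $j$ operations takes $4L+4j$ periods.

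Conditions (5) hold, and product 2 is always a leader. Product 3 is a leader exactly in periods 1 and $T$, in Reset periods, and in the first period of each block. The equality $\pi_t=a$ holds only for $t=1$ and $t=T$. The equality $\pi_t=w$ holds only in Add 4 and Sub 2.

**Demands.** Let nominal total production in period $t$ be

$$
12M,\quad 24M,\quad 36M,\quad 48M
$$

according as $\pi_t=a$, $a<\pi_t<w$, $\pi_t=w$ or $\pi_t>w$. Divide it equally among the leaders. Call the shares $\bar x_{kt}$, with $\bar x_{kt}=0$ for the other products, and set

$$
d_{kt}=\bar x_{kt}+\bar N_{k,t-1}-\bar N_{kt}.
$$

These demands are integers and are at most $52M$. They are also nonnegative. A leader has $\bar x_{kt}\ge4M$, while no nominal stock rises by more than $3M$ in one period. When product 1 is not a leader, $\bar N_{1t}$ has its least value $-M$. When product 3 is not a leader, $\bar N_{3,t-1}=\bar N_{3t}=M$.

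**Lemma 3.** (a) *Every tight plan gives an execution of the script in which the $y$ of each block equals $N_{3t}-M$ in the first period $t$ of that block. The execution is integer if the plan is.*

(b) *Every execution in which $|z|,|y|,|z-y|\le M$ throughout gives a tight plan, which is integer if the execution is.*

**Proof.** Let $n_{kt}=N_{kt}-\bar N_{kt}$. Equation (1) becomes

$$
r_{kt}+o_{kt}=\bar x_{kt}+n_{kt}-n_{k,t-1}.\tag{7}
$$

By Lemma 2, a tight plan obeys the following rules, in which we omit the time index.

- (i) Only the $n_k$ of leaders can change.
- (ii) The sum $n_1+n_2+n_3$ can change only when $\pi_t\in\{a,w\}$.
- (iii) The net stocks have, weakly, the signs in Table 1. In particular $n_2=0$ wherever the sign of product 2 is 0.
- (iv) At the end of Add 2 and Sub 2 the warehouse is full, so that $n_2+n_3=0$.

(a) At the start and end of each operation, and outside operations, we have $n_2=0$. At these times put $y=n_3$ and $z=n_1+n_3$. Period 1 chooses $z$. By (i)–(iii), every later Up, Down or Reset period preserves $z$. It also preserves $y$ unless product 3 is a leader. Thus $y$ is chosen in the first period of a block and, by (i), remains fixed through its operations. The periods Add 1 and Sub 1 change nothing.

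In Add 2, products 1 and 2 are leaders and their sum is preserved. Rule (iv) gives $n_2=-y$, so $n_1$ increases by $y$. In Add 3, product 2 is the only leader and the sum is preserved, so nothing changes. In Add 4, only $n_2$ can change, and it returns to zero. The effect is $z\leftarrow z+y$.

In Sub 2, only $n_2$ can change, and it becomes $-y$. Nothing changes in Sub 3. In Sub 4, the sum $n_1+n_2$ is preserved and $n_2$ returns to zero. The effect is $z\leftarrow z-y$.

In a check, rule (iii) gives $n_1-c\ge0$ and $n_1-c'\le0$. Since $n_1=z-y$, the check holds.

(b) Given the execution, let $n=(z,0,0)$ in periods 1 and 2. In the first period of each block set $n=(z-y,0,y)$. During the operations make the changes described in (a). In period $T$ set $n=0$, and make no other changes. Rules (i)–(iv) then hold, and $|n_{kt}|\le M$.

Define production by (7). It is zero for nonleaders and at least $4M-2M$ for leaders. Total production is nominal unless $\pi_t\in\{a,w\}$, when it differs from nominal by at most $6M$. It therefore lies in $[0,R]$ if $\pi_t=a$, and in $[R,R+O]$ if $\pi_t=w$. Assign it to regular time first, in integers if the execution is integer.

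Put $I_{kt}=N_{kt}^+$ and $B_{kt}=(-N_{kt})^+$. Total inventory is exactly $4M$ in Add 2 and Sub 2. In other periods at most two products are in stock, each with at most $2M$ units. In every period at most two products are backordered, each by at most $2M$ units. Hence the plan is feasible, and all terms in Lemma 2 vanish. □

**Theorem 4.** *For stationary instances with three products it is NP-complete to decide whether $Z_{\rm int}=Z^*$. This holds with $h=(3,5,1)$, $b=(1,10,1)$, $a=1$ and $w\le T$. It remains true if the backorder bound is dropped. With $h$ and $b$ interchanged, it remains true if the inventory bound is dropped instead.*

**Proof.** The problem is in NP, because $Z^*$ is computable in polynomial time and the entries of an optimal integer plan can be taken to be at most the total demand.

Given an instance of Incongruences, form one block for each pair $(m_j,c_j)$. The block consists of $m_j-1$ subtractions, the check $c_j+1\le z-y\le c_j+m_j-1$, and $m_j-1$ additions. The executions of this script are exactly the solutions of (4).

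Use $M=2Q$ and $\ell=2\max_j m_j-1$. The moduli are in unary and $M$ has polynomially many digits, so the construction takes polynomial time. Also $T\ge4L+9>w$.

By Remark 1 and Lemma 3(b) a tight plan exists, so the optimal plans are the tight ones. By Remark 1 and both parts of Lemma 3, one of them is integer exactly when (4) has an integer solution.

Neither Lemma 2 nor Lemma 3(a) uses the backorder bound, so that bound may be dropped. Finally, reverse the order of the periods and put $I'_{kt}=B_{k,T-t}$ and $B'_{kt}=I_{k,T-t}$. This preserves (1) and (2), and it interchanges $(h,S)$ with $(b,\beta)$. The last assertion follows. □

**Theorem 5.** *Fix three products with $h=(3,5,1)$, $b=(1,10,1)$, $a=1$, $w=55$, $R=O=24$ and $S=\beta=4$. For every $s\ge1$ there are demands in $\{0,\dots,52\}$ over $T=72s+81$ periods such that* (P) *is feasible and every optimal plan has an inventory equal to $1+2^{-s}$.*

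**Proof.** Let the first block check $z-y=1$, subtract, and check $z-y=1$ again. This forces $y=0$ and $z=1$. Follow it by $s$ blocks, each of which subtracts and then checks $z-y=0$. Such a block forces $y$ to be half the incoming $z$, and it replaces $z$ by $y$.

There is thus a unique execution. It satisfies the bounds of Lemma 3(b) with $M=1$, and $y=2^{-s}$ in its last block. With $\ell=3$ and $L=16$, the data (6) are those stated, and $T=2+76+72s+3$. A tight plan exists by Lemma 3(b), so every optimal plan is tight. Lemma 3(a) gives the required inventory of product 3. □

## A numerical example

The loss of integrality can already be seen in four periods. Let $K=3$, and let the only demand for product $k$ be one unit in period $k+1$. Take

$$
a=1,\quad w=16,\quad h=(8,8,1),\quad b=(1,13,1),\quad S_t=\beta_t=1,
$$

$$
(R_t)=(1,1,0,1),\qquad (O_t)=(0,0,1,0).
$$

For $0\le\theta\le1$ consider the plan in Table 2.

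**Table 2.** Production and prices in the example

| Product | Period 1 | Period 2 | Period 3 | Period 4 | Prices |
|---|---|---|---|---|---|
| 1 | 0 | $1-\theta$ | 0 | $\theta$ | $(0,7,6,5)$ |
| 2 | 0 | $\theta$ | $1-\theta$ | 0 | $(0,7,16,4)$ |
| 3 | $\theta$ | 0 | 0 | $1-\theta$ | $(1,2,4,5)$ |

The plan costs $18-2\theta$ and stores $2\theta$ units at the end of period 2. The listed prices, with $\mu=(0,1,0)$, satisfy (5) and give $Z_1=17$.

A tight plan produces only leaders, uses all regular time in periods 2 and 4, and fills the warehouse in period 2. Hence $\theta=1/2$ gives the unique optimum, and $Z^*=17$. The choice $\theta=0$ then shows that $Z_{\rm int}=18$. The rounding algorithm returns $\theta=1$, with cost 16 and excess 1.

## Concluding remarks

The aggregate model of [6] keeps its network structure for two products and loses it for three. With three products, one extra unit of storage and backordering separates an NP-hard problem from a polynomial one. With $K$ products, the exact worst case allowance needed to match the fractional optimum is $\lfloor (K-1)/2\rfloor$.

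The hardness results use large demands. For fixed $K$ this is unavoidable unless P = NP, because dynamic programming over the net stock vectors takes time polynomial in $T$ and the total demand.

Two questions remain open. Matching $Z_{\rm int}$ with excess $\Delta$ is polynomial for $K\le2\Delta+2$ and NP-hard for $K\ge4\Delta+3$. This settles $\Delta=0$ but leaves a gap for $\Delta\ge1$. We also do not know whether Theorem 2 holds for stationary instances when $K\ge5$.
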